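# Tight Sample Complexity of Additively Decomposable Non-Linear Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers up to $\kappa\ge2$ units of each of $m$ goods, posts one price schedule per good, and charges the sum. The buyer's valuation is an arbitrary monotone function with values in $[0,1]$, drawn from an unknown distribution. We determine how many samples are needed to come within $\epsilon$ of the most profitable schedules, for small $\epsilon$ and a small constant failure probability. For $m\ge2$ and $\kappa\ge\log^2m$, the answer is

$$\Theta\!\left(\frac{m\log m\cdot\log\kappa\cdot\log\min\{\kappa,1/\epsilon\}}{\epsilon^2}\right).$$

For one good it is $\Theta(\log^2(\min\{\kappa,1/\epsilon\})/\epsilon^2)$. The lower bounds use zero production costs and hold even if the learner may price every bundle separately. The upper bounds allow bounded, nondecreasing, additive costs. By comparison, the generalization guarantee of Balcan, Sandholm, and Vitercik gives $O(m^2\kappa\log\kappa/\epsilon^2)$, and no guarantee of that kind can be sublinear in $m\kappa$. We also give bounds for several buyers who do not compete for supply.

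## 1 Introduction

A firm that sells storage, bandwidth, and computing time may publish a separate quantity schedule for each, although its customers value the three jointly. Balcan, Sandholm, and Vitercik [2017] call this *additively decomposable non-linear pricing*. Their Theorem 4.6 bounds the difference between average and expected profit over all such schedules. For one buyer, it shows that $O(m^2\kappa\log\kappa/\epsilon^2)$ samples suffice to learn schedules within $\epsilon$ of optimal.

We ask how far this bound can be improved. As a statement about all schedules at once, it must remain at least linear in the number $m\kappa$ of prices (Example 4.1). A seller, however, only needs to find one good set of schedules. For that task we prove matching upper and lower bounds.

Table 1 lists the results. Throughout,

$$L=\log\big(2\min\{\kappa,1/\epsilon\}\big).$$

| Setting | Balcan et al. | Upper bound | Lower bound | Lower bound needs |
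|---|---|---|---|---|
| One buyer, $m\ge2$ | $m^2\kappa\log\kappa$ | $m\log m\cdot\log\kappa\cdot L$ | same | $\kappa\ge\log^2m$ |
| One buyer, $m=1$ | $\kappa\log\kappa$ | $L^2$ | same | |
| $n$ buyers, anonymous, $m\ge2$ | $m\kappa(\log n+m\log\kappa)$ | $m\log(nm)\cdot\log\kappa\cdot L$ | same | $\kappa\ge\log^4(2nm)$ |
| $n$ buyers, non-anonymous, $m\ge2$ | $nm\kappa(\log n+m\log\kappa)$ | $nm\log(nm)\cdot\log\kappa\cdot L$ | $nm\log m\cdot\log\kappa\cdot L$ | $\kappa\ge\log^2m$ |

*Table 1: An entry $D$ stands for order $(D+\log(1/\delta))/\epsilon^2$ samples, where $\delta$ is the failure probability and $\kappa\ge2$. Our upper bounds assume additive costs and unshared supply, with total value and total cost at most 1. Our lower bounds use zero costs and need $\epsilon,\delta$ below an absolute constant.*

Each of the three logarithms in the first row is necessary, for a different reason.

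- The factor $\log\kappa$ is the cost of locating a jump in a schedule. It is unbounded as soon as there are two goods. With one good, the sample complexity stops growing at $\kappa=1/\epsilon$.
- The factor $\log m$ arises because one schedule serves buyers who combine $2,4,8,\dots$ goods, each in a different price range.
- The factor $L$ counts the price resolutions at which a market can be hard simultaneously.

**Key challenges.** An arbitrarily small change in prices can change a buyer's payment by a constant. For the upper bounds, we show that near-optimal prices cannot leave many buyers on the verge of a much more profitable purchase, because a small discount would then beat the optimum. Losing no logarithm requires using this fact at all resolutions together.

The same discount obstructs lower bounds, since a learner can use it to avoid fine decisions. We build markets in which many different schedules earn exactly the same profit and no discount pays for itself. We then perturb these markets slightly at many resolutions.

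## 2 Related literature

The closest result is Theorem 4.6 of Balcan et al. [2017], which allows general cost functions. The expanded version of that paper states the same bound up to logarithmic factors. Morgenstern and Roughgarden [2016] and Syrgkanis [2017] give other general frameworks for learning prices. Teng and Wang [2025] study a unit-demand buyer with independent values.

Chawla et al. [2022] study the computation of prices for items that fall into totally ordered categories, which is our class with zero costs. They give an approximation scheme for a constant number of categories and prove strong NP-hardness for one. Chen et al. [2024] study online learning of one schedule with finitely many buyer types.

Rounding prices and then discounting them is a standard device, usually credited to Nisan; see Balcan et al. [2008]. Combined with a union bound, it gives $\tilde O(m\log\kappa/\epsilon^4)$ samples for our class with zero costs. We therefore regard the sufficiency of a logarithmic dependence on $\kappa$ as known. Our contribution is the exact rate, in particular the lower bounds and the dependence on $\epsilon$.

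We borrow several techniques.

- Relating revenue to the buyer's utility at two scalings of the prices appears in Chawla et al. [2019].
- The upper bound combines chaining with brackets [Ossiander, 1987], non-uniform chaining [Talagrand, 2005], localization [Bartlett et al., 2005], and adaptive bisection [Birman and Solomyak, 1967].
- The lower bounds use equal-revenue distributions, the Gilbert–Varshamov argument, and random signs in the manner of Assouad [1983].
- Gaining a little at each of many scales is familiar from random matching [Ajtai et al., 1984, Leighton and Shor, 1989].

## 3 Preliminaries, notation, and the mechanism classes

We write $\log$ for the base-two logarithm. All hidden constants are absolute.

### 3.1 Mechanism classes

The bundles are $X=\{0,\dots,\kappa\}^m$. A valuation is a monotone function $v:X\to[0,1]$ with $v(\mathbf0)=0$. The seller has a known cost $c(\mathbf q)=\sum_ic_i(q[i])\le1$, where each $c_i$ is nondecreasing and $c_i(0)=0$.

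A *price function* is a map $p:X\to[0,\infty)$ with $p(\mathbf0)=0$. The buyer takes a bundle $\mathbf q$ maximizing $v-p$, with ties broken in the seller's favor. The seller earns $\mathrm{profit}_p(v)=p(\mathbf q)-c(\mathbf q)$.

**Decomposable prices.** These are the functions $p(\mathbf q)=\sum_ip_i(q[i])$ with $p_i\ge0$ and $p_i(0)=0$. We may assume that each schedule $p_i$ is nondecreasing. Indeed, replacing $p_i(k)$ by $\min_{k'\ge k}p_i(k')$ leaves a monotone buyer's maximum utility unchanged. His old choice keeps its price and remains optimal, so profit does not fall.

**Several buyers.** Each of $n$ buyers chooses from $X$, regardless of what the others take, and costs add across buyers. A sample is a profile of valuations, which may be correlated. Total value and total cost are at most 1 on $X^n$. Anonymous prices use the same $m$ schedules for everyone, and non-anonymous prices use $nm$ schedules. In both cases, the buyers together act as one buyer choosing from $X^n$.

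### 3.2 Learning theory background

Let $\mathrm{OPT}$ be the supremum of expected profit over the class. The *loss* of a price function is $\mathrm{OPT}$ minus its expected profit. The *sample complexity* is the least $N$ such that, on every distribution, some fixed learner with $N$ independent samples has loss at most $\epsilon$ with probability at least $1-\delta$. We assume $\epsilon,\delta\le1/2$.

We write $\hat{\mathbb E}$ for the sample average. By Bernstein's inequality [Boucheron et al., 2013], for a bounded function $\phi$, with probability at least $1-e^{-u}$,

$$\hat{\mathbb E}\phi-\mathbb E\phi\le\sqrt{2u\,\mathbb E\phi^2/N}+2u\|\phi\|_\infty/N.\tag{1}$$

For small $\epsilon$ and $\delta$, even learning a single price takes

$$\Omega(\log(1/\delta)/\epsilon^2)\tag{2}$$

samples. To see this standard fact, let costs be zero and let one buyer value all nonzero bundles equally: at 1 with probability $1/2\pm2\epsilon$, and at $1/2$ otherwise. A price function with loss at most $\epsilon$ reveals the sign.

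## 4 Sample complexity guarantees

We first show why uniform convergence cannot give the bounds in Table 1.

**Example 4.1.** Let costs be zero. For $i\le m$ and $1\le k\le\kappa$, type $(i,k)$ has value $y_k=1/2+k/(2\kappa)$ for bundles with $q[i]\ge k$, and zero otherwise. The $m\kappa$ types are equally likely.

Set $p_i(k)=y_k$ if type $(i,k)$ was sampled, and $p_i(k)=y_k+1/(4\kappa)$ otherwise. Sampled types pay their full value and the others buy nothing. Average profit is maximal and at least $1/2$, but expected profit is at most $N/(m\kappa)$. For $N\le m\kappa/4$, the two differ by at least $1/4$.

Our learner therefore maximizes a smoothed profit and then gives a discount. For any $a:X\to\mathbb R$, define the following functions of $v$:

$$f_a(\tau)=\max_{\mathbf q}\{v(\mathbf q)-(1-\tau)a(\mathbf q)-\tau c(\mathbf q)\},\qquad G_a^\tau=\frac{f_a(\tau)-f_a(0)}{\tau}\quad(0<\tau\le\tfrac12).$$

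For a price function $p$, replacing $p$ by $\min\{p,2\}$ does not change $f_p$ on $[0,1/2]$. Since $f_p$ is convex, $G_p^\tau$ is nondecreasing in $\tau$ and lies in $[-1,2]$.

Let $p_\tau=(1-\tau)p+\tau c$ be the discounted price function. Evaluating $f_p(\tau)$ at the bundle chosen under $p$, and $f_p(0)$ at the bundle chosen under $p_\tau$, gives

$$\mathrm{profit}_p\le G_p^\tau,\qquad \mathrm{profit}_{p_\tau}\ge(1-\tau)G_p^\tau.\tag{3}$$

We measure a class by the lengths of its descriptions at all resolutions.

**Definition 4.2.** Let $\gamma_j=2^{-j}$, and let $\omega_\sigma(\gamma)=\min\{1,\sqrt{\sigma\gamma}\}$ for $\sigma\ge1$. A set of price functions has *$\sigma$-budget* $V$ if, for each $j\ge0$, there is a prefix-free binary code for some functions $X\to\mathbb R$ with the following property. Every $p$ in the set has coded approximations $a_j$, of lengths $\ell_j$, such that

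$$\|a_j-\min\{p,2\}\|_\infty\le\gamma_j\quad\text{for all }j,\qquad\sum_{j\ge0}\frac{\gamma_j\ell_j}{\omega_\sigma(\gamma_j)}\le V.$$

**Theorem 4.3.** *Let $\mathcal P$ be a class of price functions closed under $p\mapsto p_\tau$, with optimum $\mathrm{OPT}$. Let $\eta\le1/2$ be a power of two. Suppose $\mathcal P'\subseteq\mathcal P$ has $\sigma$-budget $V\ge1$ and contains some $p^\circ$ with $\mathbb EG^\eta_{p^\circ}\ge\mathrm{OPT}-\eta$. Put $L'=\log(2\min\{\sigma,1/\eta\})$, and let*

$$N\ge C\,(VL'+\log(1/\delta))/\eta^2$$

*for a large absolute constant $C$. If $\hat p$ maximizes $\hat{\mathbb E}G_p^\eta$ over $\mathcal P'$ to within $\eta$, then $\hat p_\eta$ has loss at most $11\eta$ with probability at least $1-\delta$.*

By (3), a suitable $p^\circ$ always exists when $\mathcal P'=\mathcal P$.

*Proof.* By (3) and $G_p^\tau\le2$, every $p\in\mathcal P$ satisfies $\mathbb EG_p^\tau\le\mathrm{OPT}+2\tau$. Let $\mathcal T$ be the set of powers of two in $[\eta,1/2]$. Define

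$$\Delta_p=\mathrm{OPT}+2\eta-\mathbb EG_p^\eta\ge0,\qquad H_p(\tau)=G_p^\tau-G_p^\eta.$$

For $\tau\in\mathcal T$ we have

$$0\le H_p(\tau)\le3,\qquad\mathbb EH_p(\tau)\le2\tau+\Delta_p.\tag{4}$$

*Brackets.* For $p\in\mathcal P'$ with approximations $a_j$, put

$$b_j=\min_{\tau\in\mathcal T}\Big(G_{a_j}^\tau+\frac{2\gamma_j}{\tau}\Big),\qquad w_j=\min_{\tau\in\mathcal T}\Big(H_p(\tau)+\frac{4\gamma_j}{\tau}\Big).$$

The function $b_j$ depends on $p$ only through $a_j$. Since $|G_{a_j}^\tau-G_p^\tau|\le2\gamma_j/\tau$,

$$G_p^\eta\le b_j\le G_p^\eta+w_j,\qquad w_j\le4\gamma_j/\eta.$$

Thus $b_j\to G_p^\eta$ uniformly, $|b_{j+1}-b_j|\le w_j$, and $|b_0|\le13$.

*Chaining.* For each $j$ and each pair of codewords, apply (1) to the resulting function $b_{j+1}-b_j$, with

$$u=\ell_j+\ell_{j+1}+j+3+\ln(1/\delta).$$

Apply it also to every possible $b_0$, with $u=\ell_0+2+\ln(1/\delta)$. By Kraft's inequality, all these bounds hold with probability at least $1-\delta/2$.

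We now sum them along the approximations of any one $p$. Cauchy–Schwarz, the budget, and Lemma 4.4 below give

$$\sum_j\sqrt{(\ell_j+\ell_{j+1})\,\mathbb Ew_j^2}\le\Big(3V\sum_j\frac{\omega_\sigma(\gamma_j)\,\mathbb Ew_j^2}{\gamma_j}\Big)^{1/2}=O\Big(\sqrt{V(L'+\Delta_p/\eta)}\Big).$$

The same argument, using Lemma 4.4 with $\sigma=1$, gives

$$\sum_j\sqrt{(j+3+\ln(1/\delta))\,\mathbb Ew_j^2}=O\Big(\sqrt{(1+\Delta_p/\eta)\log(1/\delta)}\Big).$$

After division by $\sqrt N$, both quantities are $O((\eta+\Delta_p)/\sqrt C)$. The second terms of (1) sum to $O((V+\log(1/\delta))/(\eta N))=O(\eta/C)$. Since $\ell_0\le V$, the contribution of $b_0$ is $O(\eta/\sqrt C)$. For large $C$, therefore,

$$\hat{\mathbb E}G_p^\eta-\mathbb EG_p^\eta\le(\eta+\Delta_p)/2\qquad\text{for all }p\in\mathcal P'.$$

*Conclusion.* By (1) applied to $-G_{p^\circ}^\eta$, with probability at least $1-\delta/2$ we have $\hat{\mathbb E}G_{p^\circ}^\eta\ge\mathrm{OPT}-2\eta$. Then $\hat{\mathbb E}G_{\hat p}^\eta\ge\mathrm{OPT}-3\eta$. Hence $\Delta_{\hat p}\le5\eta+(\eta+\Delta_{\hat p})/2$, which gives $\Delta_{\hat p}\le11\eta$. By (3), the expected profit of $\hat p_\eta$ is at least $\mathbb EG_{\hat p}^\eta-2\eta\ge\mathrm{OPT}-11\eta$. ∎

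**Lemma 4.4.** *In the notation above, for every $\sigma\ge1$,*

$$\sum_{j\ge0}\frac{\omega_\sigma(\gamma_j)\,\mathbb Ew_j^2}{\gamma_j}=O\big(\log(2\min\{\sigma,1/\eta\})+\Delta_p/\eta\big).$$

*Proof.* Fix $v$. Assign $j$ to the smallest $\tau\in\mathcal T$ with $\tau H_p(\tau)>\gamma_j$, if there is one. If there is none, evaluating the minimum in $w_j$ at $1/2$ gives $w_j\le10\gamma_j$.

Suppose $j$ is assigned to $\tau$. Then $\tau>\eta$, because $H_p(\eta)=0$. Evaluating the minimum at $\tau/2$ gives $w_j\le10\gamma_j/\tau$. The numbers $\gamma_j$ assigned to $\tau$ sum to at most $2\tau H_p(\tau)$, and each is at most $3\tau$. Hence

$$\sum_j\frac{\omega_\sigma(\gamma_j)w_j^2}{\gamma_j}\le200+200\sum_{\tau\in\mathcal T}\omega_\sigma(3\tau)\frac{H_p(\tau)}\tau.$$

Take expectations and apply (4). The claim follows because $\sum_\tau\omega_\sigma(3\tau)=O(\log(2\min\{\sigma,1/\eta\}))$ and $\sum_\tau1/\tau\le2/\eta$. ∎

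### 4.1 Any number of goods

**Theorem 4.5.** *For $n\ge1$ buyers, decomposable pricing has sample complexity*

$$O\!\left(\frac{d\log(2nm)\log(2\kappa)\,L+\log(1/\delta)}{\epsilon^2}\right),$$

*where $d=m$ for anonymous prices and $d=nm$ for non-anonymous prices.*

*Proof.* Since costs are additive and nondecreasing, the class of nondecreasing schedules is closed under discounting. Put $M=nm$. We show that the class has $\kappa$-budget $O(d\log(2M)\log(2\kappa))$. Theorem 4.3, applied on $X^n$ with $\epsilon/22<\eta\le\epsilon/11$, then gives the result.

*The code.* For each schedule, let $F=\ln(1+M\min\{p_i,2\})$. This function is nondecreasing and takes values in $[0,A]$, where $A=\ln(1+2M)$. At resolution $j$, put $\xi=\gamma_j/6$ and $\nu=\lfloor F/\xi\rfloor$.

Write $\nu(\kappa)$ using $\lceil\log(A/\xi+1)\rceil$ bits, and bisect $[0,\kappa]$ recursively. Stop at an interval $[l,r]$ if $r-l=1$ or $\nu(r)-\nu(l)\le1$. Otherwise, write the value of $\nu$ at $\lfloor(l+r)/2\rfloor$ using $\lceil\log(\nu(r)-\nu(l)+1)\rceil$ bits, and process both halves.

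The decoder knows the length of each field, so the code is prefix-free. Using $\nu(l)$ inside each stopped interval, it recovers a function $\tilde F$ with $F-2\xi\le\tilde F\le F$. We concatenate the codes of the $d$ schedules.

*Accuracy.* Approximate $\min\{p_i,2\}$ by $(e^{\tilde F}-1)/M$. This underestimates it by at most $2\xi(\min\{p_i,2\}+1/M)$. The price of an outcome has $M$ terms. If their truncations sum to $s$, their approximations sum to a number in $[s-2\xi(s+1),\,s]$. After truncating both sums at 2, the error is at most $6\xi=\gamma_j$.

*Budget.* An interval with rise $o=F(r)-F(l)$ costs bits only when $\xi<o$, and then costs at most $\log(6o/\xi)$ bits. Also, $\gamma_j/\omega_\kappa(\gamma_j)\le\gamma_j+\sqrt{\gamma_j/\kappa}$. Summing over $j$, the interval contributes

$$O\big(o+\sqrt{o/\kappa}\big)=O(o+1/\kappa)$$

to the budget. The field $\nu(\kappa)$ likewise contributes $O(A)$.

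Fewer than $\kappa$ intervals can be split. They occupy at most $\log(2\kappa)$ depths, and the rises at each depth sum to at most $A$. Each schedule therefore contributes $O(A\log(2\kappa))$. ∎

### 4.2 A single good

**Theorem 4.6.** *For one buyer and one good, the sample complexity is $O((L^2+\log(1/\delta))/\epsilon^2)$.*

*Proof.* Theorem 4.5 covers $\kappa\le1/\epsilon$. For larger $\kappa$, we first select a small grid of quantities. Take $\eta$ as before and put $\alpha=\eta^2/4$. Draw $\lceil\log(2/\delta)\rceil$ batches of $N_0=16/\eta^2$ valuations. Let $\Gamma$ contain $0$, $\kappa$, and every quantity at which $\lfloor v/\alpha\rfloor$ increases for a sampled $v$. Then $|\Gamma|=O(\eta^{-4}\log(2/\delta))$.

By (3), we may fix a nondecreasing $p\le2$ with $\mathbb EG_p^\eta\ge\mathrm{OPT}-\eta/2$. Let $p^\Gamma(q)$ be the price under $p$ of the first grid point at or above $q$.

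For a valuation $v$, take a quantity $q$ attaining $f_p(\eta)$. Let $e(v)$ be the least quantity at which $\lfloor v/\alpha\rfloor$ equals $\lfloor v(q)/\alpha\rfloor$. Evaluate $f_{p^\Gamma}(\eta)$ at $e(v)$. Since $p$ and $c$ are nondecreasing and $f_{p^\Gamma}(0)\le f_p(0)$,

$$G_{p^\Gamma}^\eta\ge G_p^\eta-\frac{\alpha+p^\Gamma(e(v))-p(e(v))}{\eta}.$$

Consider the grid from one batch, together with a fresh $v$. Sort the $N_0+1$ values of $e$, breaking ties at random, and append $\kappa$. The consecutive price gaps sum to at most 2. By exchangeability, $p^\Gamma(e(v))-p(e(v))$ has expectation at most $2/(N_0+1)\le\eta^2/8$. By Markov's inequality, its expectation given the batch is at most $\eta^2/4$ with probability at least $1/2$.

Adding grid points only decreases this gap. With probability at least $1-\delta/2$, the full grid therefore satisfies $\mathbb EG_{p^\Gamma}^\eta\ge\mathrm{OPT}-\eta$.

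Now use fresh samples and apply Theorem 4.3, taking $\mathcal P'$ to be the nondecreasing step functions of this form on $\Gamma$. By the proof of Theorem 4.5, they have $(|\Gamma|-1)$-budget $O(\log|\Gamma|)$. Finally, $\log|\Gamma|\cdot\log(2/\eta)=O(\log^2(1/\epsilon)+\log(1/\delta))$. ∎

## 5 Lower bounds

In this section costs are zero. The learner may be randomized and may output any price function, while $\mathrm{OPT}$ still refers to decomposable prices. We prove one general theorem and then instantiate it.

An *up-set* is a nonempty set $U\subseteq X\setminus\{\mathbf0\}$ that is closed under enlarging bundles. We write $p(U)=\min_{\mathbf q\in U}p(\mathbf q)$.

**Definition 5.1.** A *test family* consists of an up-set $T$ and disjoint finite sets of tests $Z_1,\dots,Z_J$. Scale $j$ has a resolution $\gamma_j\in(0,1/16]$, a mass $\mu_j>0$, and a size parameter $k_j\ge1$. Each test $z$ has an up-set $U_z\supseteq T$ and a target $y_z\in[1/2,3/4]$. We require the following.

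**(a)** We have $\sum_j\mu_j|Z_j|\le1/2$. For every price function $p$ and every $\tau>0$,

$$\sum_{j:\gamma_j\le\tau}\mu_j\,\big|\{z\in Z_j:|p(U_z)-y_z|\le2\tau\}\big|\le\tau.$$

**(b)** For each $j$, there is a family $\mathcal F_j$ of at most $2^{10k_j}$ subsets of $Z_j$, each of size at most $4k_j$. For every $p$, some member of $\mathcal F_j$ contains all $z\in Z_j$ with $|p(U_z)-y_z|\le2\gamma_j$.

**(c)** For each assignment $\theta$ of signs to the tests, there is a decomposable $p_\theta$ with $p_\theta(T)=1$. For every $z\in Z_j$, the price $p_\theta(U_z)$ is at least $1/2$. It either equals $y_z$, in which case $z$ is *hit*, or differs from $y_z$ by more than $2\gamma_j$. For uniformly random $\theta$ and every $j$,

$$\mathbb E\sum_{z\in Z_j\text{ hit}}\theta_z(1-y_z)\ge k_j/8.$$

The *strength* of the family is $S=\big(\sum_jk_j\sqrt{\mu_j}\big)^2$.

To handle several buyers, we use the *$R$-fold problem*. There are $R$ separate one-buyer markets, and the learner chooses a price function for each. A sample is a uniformly random market index together with a valuation from that market. Profit is averaged over the markets. The case $R=1$ is the original problem.

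**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. Suppose a test family has strength $S$ and $1/\mu_j\le c_0S/\epsilon^2$ for all $j$. Then every learner for the $R$-fold problem with at most $c_0RS/\epsilon^2$ samples has, on some instance, loss greater than $\epsilon$ with probability at least $1/128$.*

*Proof.* First let $R=1$. Extra samples only help, so take $N=\lceil c_0S/\epsilon^2\rceil$. Then $N\mu_j\ge1$ for all $j$, and $N\le2c_0S/\epsilon^2$.

*The buyers.* Let $Y\in[1/2,1]$ be random with $\Pr[Y\ge s]=(1-s)/s$ on that interval. For an up-set $U\supseteq T$ and a level $y\in(0,1)$, we use three kinds of buyer. All unspecified values are zero.

- An *anchor* has value 1 on $T$.
- An *entrant* at level $y$ has value $\min\{Y,y\}$ on $U$.
- A *switcher* at level $y$ has value 1 on $T$ and value $y$ on $U\setminus T$.

Fix $p$, and put $s=p(U)$ and $\tau=\max\{0,1-p(T)\}$. The anchor pays at most $1-\tau$. The entrant's expected payment is

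$$\min\{s,1-s\}\mathbf1[s\le y]\le(1-s)\mathbf1[s\le y].$$

The switcher pays $s$ when $s<y-\tau$ and never pays more than 1. His payment is thus at most

$$1-(1-s)\mathbf1[s<y-\tau].$$

All three bounds are equalities when $p(T)=1$ and $s\ge1/2$.

*The distribution.* Let $\rho=e^{-160}$ and $\beta_j=\rho/\sqrt{N\mu_j}$. Choose each test $z\in Z_j$ with probability $\mu_j$. With the remaining probability, which is at least $1/2$, draw an anchor. If $z$ is chosen, use $U=U_z$ and draw a buyer as follows.

| Buyer | Level | Probability |
|---|---|---|
| Entrant | $y_z-2\gamma_j$ | $(1-\theta_z\beta_j)/4$ |
| Switcher | $y_z-\gamma_j$ | $1/4$ |
| Entrant | $y_z+\gamma_j$ | $(1+\theta_z\beta_j)/4$ |
| Switcher | $y_z+2\gamma_j$ | $1/4$ |

Write $s=p(U_z)$, $y=y_z$ and $\gamma=\gamma_j$. The expected payment given $z$ is $B_z(p)+\theta_z\beta_j\psi_z(p)/4$, where

$$\psi_z(p)=\min\{s,1-s\}\,\mathbf1[y-2\gamma<s\le y+\gamma]\in[0,\tfrac12]$$

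and $B_z(p)$ does not depend on $\theta$. By the payment bounds,

$$B_z(p)\le\frac12+\frac{1-s}4\Big(\mathbf1[s\le y-2\gamma]-\mathbf1[s<y-\gamma-\tau]+\mathbf1[s\le y+\gamma]-\mathbf1[s<y+2\gamma-\tau]\Big).$$

The second term can be positive only if $\tau\ge\gamma$ and $|s-y|\le2\tau$, and it is at most $1/2$. By (a), these terms add at most $\tau/2$ to expected profit. The anchors lose at least $\tau/2$. For $p=p_\theta$, condition (c) gives $\tau=0$ and $B_z=1/2$ exactly.

Hence there is a number $P_0$, independent of $\theta$, such that every $p$ satisfies

$$\mathbb E\,\mathrm{profit}_p\le P_0+\Phi(p),\qquad\Phi(p)=\sum_j\frac{\mu_j\beta_j}4\sum_{z\in Z_j}\theta_z\psi_z(p),\tag{5}$$

with equality for $p_\theta$.

*What the learner can infer.* Draw $\theta$ uniformly. Tell the learner which test and which row of the table produced each sample. Let $N_z$ count the samples from test $z\in Z_j$. Let $d_z$ be the number of its samples from row three minus the number from row one. The posterior mean of $\theta_z$ is

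$$\hat\theta_z=\tanh(d_z\operatorname{artanh}\beta_j),\qquad\text{so}\qquad|\hat\theta_z|\le\min\{1,\beta_j|d_z|\}.$$

The counts $(N_z)$ are independent of $\theta$. Given these counts, the $d_z$ are independent, and $\mathbb E[d_z^2\mid N_z]\le N_z+\beta_j^2N_z^2$. With $x=\beta_j^2N_z$, this gives

$$\mathbb E\big[|\hat\theta_z|\,\big|\,N_z\big]\le\min\{1,\sqrt{x+x^2}\}\le\sqrt{2x}\le\rho+x/\rho.$$

Since $e^{160t}\le1+t/\rho$ on $[0,1]$,

$$\mathbb E\big[e^{160|\hat\theta_z|}\,\big|\,N_z\big]\le\exp\big(1+N_z/(N\mu_j)\big).$$

For $F\in\mathcal F_j$, the sum $\sum_{z\in F}N_z$ is binomial with mean $N\mu_j|F|$. Since $N\mu_j\ge1$, its moment generating function at $1/(N\mu_j)$ is at most $e^{2|F|}$. Therefore

$$\mathbb E\exp\Big(160\sum_{z\in F}|\hat\theta_z|\Big)\le e^{3|F|}\le e^{12k_j}.$$

Summing over $\mathcal F_j$ and applying Jensen's inequality yields

$$\mathbb E\max_{F\in\mathcal F_j}\sum_{z\in F}|\hat\theta_z|\le\frac{(12+10\ln2)k_j}{160}\le\frac{k_j}8.$$

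By (b), the learner's output $\hat p$ satisfies

$$\mathbb E\sum_{z\in Z_j}\theta_z\psi_z(\hat p)=\mathbb E\sum_{z\in Z_j}\hat\theta_z\psi_z(\hat p)\le\frac{k_j}{16}.$$

*The loss.* Put $\Lambda=\sum_j\mu_j\beta_jk_j/4=(\rho/4)\sqrt{S/N}$. By (5), the loss is at least $\Phi(p_\theta)-\Phi(\hat p)$. By (c) and the last display, this difference has expectation at least $\Lambda/16$. By (b), it never exceeds $4\Lambda$. It is therefore at least $\Lambda/32$ with probability at least $1/128$, and the same holds for some fixed $\theta$. For small $c_0$, we have $\Lambda/32>\epsilon$.

For general $R$, place a copy of the family in each market, with independent signs, and take $N=\lceil c_0RS/\epsilon^2\rceil$. Replace $\mu_j$ by $\mu_j/R$ and $k_j$ by $Rk_j$. Replace $\mathcal F_j$ by the unions of one member from each copy. Applying (a) in each market separately and averaging gives (5). The rest of the proof is unchanged, with $RS$ in place of $S$. ∎

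From now on, $\epsilon$ and $\delta$ are below a sufficiently small absolute constant.

### 5.1 Two or more goods

**Theorem 5.3.** *For one buyer, $m\ge2$ and $\kappa\ge\log^2m$, the sample complexity is*

$$\Omega\!\left(\frac{m\log m\cdot\log(2\kappa)\cdot L+\log(1/\delta)}{\epsilon^2}\right).$$

*Proof.* Bound (2) supplies the second term. It also covers $\kappa<2^{20}$, since $m$ is then bounded. So assume $\kappa\ge2^{20}$. Let $J,b\ge1$ be the largest integers with

$$2^{J+1}\le\min\{\kappa,1/\epsilon\}^{1/5},\qquad Q:=4^{b+1}\le\kappa^{1/5}.$$

We will store the signs $\theta$ in the locations of price jumps.

*Bands and blocks.* Tile $[5/8,3/4]$ with price *bands*. For each $1\le j\le J$, there are $2^j$ bands of height $h_j=2^{-j}/(8J)$. Set $\gamma_j=h_j/8$.

For each power of two $g$ with $2\le g\le m$, form $\lfloor m/g\rfloor$ disjoint *groups* of $g$ goods. Give each pair consisting of a group size and a band its own *block* of $Q$ consecutive quantities. Starting at quantity 1, order the blocks by decreasing $g$, and then by increasing band. They occupy at most $\log m\cdot2^{J+1}Q\le\kappa^{9/10}$ quantities, so $\kappa$ itself is unused. Let $T=\{\mathbf q:q[1]=\kappa\}$.

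*Codewords.* In $\{1,\dots,Q\}^{g/2}$, a Hamming ball of radius $g/4$ contains at most $2^{g/2}Q^{g/4}$ words. Greedy selection therefore gives $(\sqrt Q/2)^{g/2}=2^{bg/2}$ words at pairwise distance greater than $g/4$. Label them by the sign strings of length $bg/2$.

Replace each symbol $a$ by the pair $(a,Q+1-a)$. Each disagreement now produces one larger and one smaller coordinate. So the resulting codewords, of length $g$, satisfy

$$|\{i:x'_i>x_i\}|>g/4\qquad\text{whenever }x'\ne x.\tag{6}$$

*Tests.* Fix a group of size $g$ and a band $[y,y+h_j]$. Each codeword $x$ names a bundle. For the $i$-th good of the group, this bundle contains the $x_i$-th quantity of the corresponding block. It contains no other goods.

For each of the $bg/2$ label positions, create a test $z\in Z_j$ with $y_z=y$. Let $U_z$ be the smallest up-set containing $T$ and all the named bundles whose labels have $+1$ in that position. Then $|Z_j|=2^jK$, where

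$$K=\sum_g\lfloor m/g\rfloor\,bg/2\ge mb\lfloor\log m\rfloor/4.$$

Set $k_j=|Z_j|$, $\mu_j=\gamma_j/(2k_j)$, and $\mathcal F_j=\{Z_j\}$. Condition (b) is immediate. Condition (a) holds because $\mu_j|Z_j|=\gamma_j/2$ and the $\gamma_j$ halve at each step.

*Prices.* Given $\theta$, the signs of the tests of a group and a band form the label of one codeword $x$. Within the corresponding block, price the group's $i$-th good at $y/g$ through position $x_i$, and at $(y+h_j)/g$ afterwards. A good that belongs to no group of size $g$ has price $y/g$ throughout the block. All quantities after the last block have price 1.

These schedules are nondecreasing. For a fixed $g$, the bands are in increasing order. Between consecutive group sizes, $(3/4)/(2g)<(5/8)/g$. In particular, $p_\theta(T)=1$.

The bundle named by a codeword $x'$ costs

$$y+\frac{h_j}g\,|\{i:x'_i>x_i\}|.$$

This equals $y$ if $x'=x$. Otherwise it exceeds $y+2\gamma_j$, by (6). Thus $p_\theta(U_z)=y_z$ when $\theta_z=+1$, and $p_\theta(U_z)>y_z+2\gamma_j$ when $\theta_z=-1$. Since $1-y_z\ge1/4$, condition (c) holds.

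*Strength.* Each scale has $k_j^2\mu_j=K/(128J)$. Hence

$$S=JK/128=\Omega(m\log m\cdot\log\kappa\cdot L).$$

Also $1/\mu_j\le2^{14}4^JS\le2^{14}\epsilon^{-2/5}S$, which is at most $c_0S/\epsilon^2$ for small $\epsilon$. Theorem 5.2 applies. ∎

### 5.2 A single good

With one good, bundles are totally ordered, so the codewords above are unavailable. We instead nest the scales, so that each uses the whole price range.

**Theorem 5.4.** *For one buyer and one good, the sample complexity is $\Omega((L^2+\log(1/\delta))/\epsilon^2)$.*

*Proof.* By (2), we may assume $\kappa\ge256$. Let $J\ge1$ be the largest integer with $16^{J+1}\le\min\{\kappa,1/\epsilon\}$.

*The tree.* Build a tree of depth $J$ in which a node $z$ at depth $j$ has a closed price interval $I_z$ of length $h_j=8^{-j}/4$. The root has $[1/2,3/4]$. An internal node cuts its interval into eight equal parts and has two children, called *twins*, for each part. Its sixteen children are ordered from the lowest part to the highest.

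List the non-root nodes recursively, placing each internal node between its first eight subtrees and its last eight. Let $q_z<\kappa$ be the position of $z$ in this list. Let $Z_j$ be the set of nodes at depth $j$, and let $y_z$ be the midpoint of $I_z$. Set

$$T=\{\kappa\},\quad U_z=\{q:q\ge q_z\},\quad\gamma_j=h_j/6,\quad k_j=8^j,\quad\mu_j=64^{-j}/500.$$

*Condition (b).* Let $s$ be any nondecreasing function of the quantity. Let $I'_z$ be the intersection of $I_z$ with the interval spanned by the values of $s$ on the subtree of $z$. Say that $s$ *meets* $z$ if $I'_z$ is nonempty. If $s$ meets a node, it meets the node's parent.

A node at depth $j$ has at most $2(|I'_z|/h_{j+1}+2)$ children that are met, where $|I'_z|$ denotes length. At each depth, the intervals $I'_z$ have disjoint interiors and total length at most $1/4$. The numbers $n_j$ of nodes met therefore satisfy

$$n_{j+1}\le2\cdot8^{j+1}+4n_j,\qquad\text{and so}\qquad n_j\le4\cdot8^j.$$

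The set of nodes met at depth $j$ can be described by sixteen bits for each node met at a smaller depth, always counting the root. This takes at most $64\sum_{i<j}8^i\le10\cdot8^j$ bits. Let $\mathcal F_j$ consist of all sets that arise in this way.

For a price function $p$, take $s(q)=\min_{q'\ge q}p(q')$, so that $s(q_z)=p(U_z)$. If $|s(q_z)-y_z|\le2\gamma_j$, then $s$ meets $z$. This proves (b).

*Condition (a).* The total mass is at most $\sum_{j\ge1}4^{-j}/500<1/2$. Given $\tau$, let $i\ge1$ be the least depth with $\gamma_i\le\tau$. If there is none, the sum in (a) is empty.

Suppose $z$ has depth at least $i$ and $|s(q_z)-y_z|\le2\tau$. Then $s+th_i$ meets the depth-$i$ ancestor of $z$ (possibly $z$ itself) for some integer $t$ with $|t|\le2\tau/h_i+1$. Since $h_i\le6\tau$, there are at most $22\tau/h_i$ such integers. The number of possible ancestors is therefore at most

$$(22\tau/h_i)\cdot4\cdot8^i=352\,\tau\,64^i.$$

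Each of their subtrees has mass at most $4\mu_i/3$. The total is less than $\tau$.

*Condition (c).* Call the root active. For each pair of twins with an active parent, activate the left twin if its sign is $+1$, and the right twin otherwise. Define prices as follows.

- An active non-root node has $p_\theta(q_z)=y_z$.
- If the left twin is rejected, its whole subtree is priced at the bottom of the twins' interval.
- If the right twin is rejected, its whole subtree is priced at the top of that interval.
- Quantities beyond the list have price 1.

This schedule is nondecreasing. Active nodes are hit. An inactive node at depth $j$ is priced outside the interior of $I_z$, at distance at least $3\gamma_j$ from $y_z$.

Exactly $8^j$ pairs at depth $j$ have an active parent, and this selection is independent of the signs at depth $j$. In each pair the activated twin has expected sign $1/2$, and both twins have the same value $1-y_z\ge1/4$. This proves (c).

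The strength is $S=J^2/500=\Omega(L^2)$. Since $1/\mu_j\le500\,\epsilon^{-3/2}$, Theorem 5.2 applies for small $\epsilon$. ∎

### 5.3 Several buyers

**Theorem 5.5.** *Let $m\ge2$. With $n$ buyers, the sample complexity is $\Omega((D+\log(1/\delta))/\epsilon^2)$, where*

1. *$D=nm\log m\cdot\log(2\kappa)\cdot L$ for non-anonymous prices, if $\kappa\ge\log^2m$;*
2. *$D=m\log(nm)\cdot\log(2\kappa)\cdot L$ for anonymous prices, if $\kappa\ge\log^4(2nm)$.*

*Proof.* For part 1, give a nonzero valuation to just one uniformly chosen buyer. This embeds the $n$-fold problem. If $\kappa\ge2^{20}$, apply Theorem 5.2 to the family from Theorem 5.3.

If $\kappa<2^{20}$, then $D=O(n)$, and a family with one test suffices. Take $T=\{\mathbf q:q[1]\ge1\}$ and $U_z=T\cup\{\mathbf q:q[2]\ge1\}$. Set $y_z=1/2$, $\gamma_1=\mu_1=1/16$, and $k_1=1$. Price positive quantities of good 2 at $1/2$ if $\theta_z=+1$ and at 1 otherwise. Price positive quantities of every other good at 1. Conditions (a)–(c) hold, and the strength is $1/16$.

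For part 2, bound (2) covers $\kappa<2^{40}$, since $n$ and $m$ are then bounded. Otherwise, put

$$R=1+\lfloor\log n/\log(2m)\rfloor,\qquad\kappa'=\lfloor\kappa/R\rfloor\ge\sqrt\kappa.$$

We embed the $R$-fold problem for the family of Theorem 5.3 with cap $\kappa'$. Give the markets $r=R-1,\dots,0$ successive ranges of $\kappa'$ quantities. Let $\pi_r$ be the map on bundles that subtracts the offset of range $r$ from each coordinate and clips the result to $[0,\kappa']$.

Represent a valuation $v$ in market $r$ by $(2m)^r\le n$ identical buyers, each with valuation $(2m)^{-r}v(\pi_r(\mathbf q))$. The remaining buyers have value zero. An anonymous price function $p$ earns from this profile exactly what

$$p^{(r)}(\mathbf q')=(2m)^r\min\{p(\mathbf q):\pi_r(\mathbf q)=\mathbf q'\}$$

earns from $v$.

It remains to realize the $R$ benchmark functions $p_\theta$ together. Their schedules take values in $[1/(2m),1]$ at positive quantities. Scale the schedules of market $r$ by $(2m)^{-r}$ and concatenate them. The result is nondecreasing and induces the required $p^{(r)}$ in every market.

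The proof of Theorem 5.2 measures loss against exactly these benchmarks, so it gives the lower bound $\Omega(RS/\epsilon^2)$. Finally, $R\log m=\Omega(\log(nm))$. ∎

## 6 Conclusion

For one buyer and $\kappa\ge\log^2m$, we have determined the sample complexity of additively decomposable pricing up to constant factors, in the worst case over bounded, nondecreasing, additive costs. We have done the same for anonymous prices with several buyers when $m\ge2$ and $\kappa\ge\log^4(2nm)$.

Several questions remain. Our bounds need not match when $\kappa<\log^2m$, a range that includes ordinary item pricing. For non-anonymous prices they differ by a factor $\log(nm)/\log m$, which is constant only when $n$ is polynomial in $m$. The upper bounds do not cover shared supply or non-additive costs; under the latter, discounting toward cost leaves the class. Finally, the results concern samples only, and we make no claim that our learner is computationally efficient.
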